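# Mathematical Programs with Vanishing Constraints: The Weak Guignard Condition and Sharp Hölder Error Bounds from the Programs of M-Stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

At a feasible point of a mathematical program with vanishing constraints (MPVC) with $s$ biactive indices, M-stationarity is the KKT condition of one of $2^s$ non-linear programs. In general, these programs are neither restrictions nor relaxations of the MPVC. We ask which of their regularity properties the MPVC inherits. For $C^1$ data, we prove that the Guignard condition for all of them, known as MPVC-wGCQ, is strictly stronger than MPVC-GCQ. This reverses a relation stated in the literature. For $C^2$ data, local error bounds of exponent $\gamma$ for these programs give one of exponent $\gamma\min\{1,2\gamma\}^s$ for the MPVC, and this is optimal for every $s$ and every $\gamma\in(0,1]$.

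Both results come from a depth that we attach to any polyhedral disjunctive constraint and any finite family of polyhedral test cones. Square-root error bounds are inherited for all $C^2$ data if and only if this depth is finite. For complementarity constraints with $C^2$ data, every exponent $\gamma>1/2$ is preserved, while exponent $1/2$ guarantees no Hölder bound at all.

**Keywords:** non-linear programming - MPVC - MPCC - disjunctive constraints - Guignard constraint qualification - Hölder error bound

**AMS Subject Classification:** 90C30, 90C31, 90C33, 49J52

## 1 Introduction

This paper is concerned with the problem

$$
\begin{aligned}
\min_{x\in\mathbb R^n}\ & f(x)\\
\text{s.t. }\ & g(x)\le 0,\quad h(x)=0,\\
& H_i(x)\ge 0,\quad G_i(x)H_i(x)\le 0,\quad i=1,\dots,q,
\end{aligned}\tag{MPVC}
$$

with continuously differentiable data. It was introduced in [1] as a model for structural topology design.

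Its regularity is often studied by splitting the feasible set into branches. At each biactive index, a branch imposes either $H_i=0$, or both $H_i\ge0$ and $G_i\le0$. Since the feasible set is locally the union of the branches, their properties pass directly to (MPVC). This gives the Abadie and Guignard conditions in [7, 13] and the error bound in [15]. Other linear error bounds rely on multiplier conditions [4, 8, 9]. For polynomial systems, Hölder exponents in terms of the dimension and the degree are given in [11].

Dussault, Haddou and Migot [5] proposed a different family of programs, denoted $MNLP_{A,B}(x^*)$. At each biactive index they keep either $H_i=0$ or $G_i\le0$, and they discard $H_i\ge0$. The KKT conditions of these programs are exactly M-stationarity. Imposing the Guignard condition on all of them defines MPVC-wGCQ, which is presented in [5] as the weakest constraint qualification for (MPVC).

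A feasible point of such a program need not be feasible for (MPVC), and no program involves $G_i$ and $H_i$ together. It is therefore natural to ask *what the regularity of these programs says about the feasible set of (MPVC), and how much is lost on the way*.

For the Guignard condition nothing is lost: MPVC-wGCQ implies MPVC-GCQ, and the converse is false. For Hölder error bounds with $C^2$ data, nothing is lost down to the exponent $1/2$. Below it, each biactive index costs exactly a factor $2\gamma$ in the worst case. Both statements apply in situations where the branches lack the property in question.

We prove these facts for general disjunctive constraints, through an integer that we call the depth. It plays a role comparable to that of the singularity degree in Sturm's error bound for linear matrix inequalities [14], although it does not depend on the constraint functions. To our knowledge, the depth and the resulting classification are new.

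Section 2 fixes the notation, and Section 3 introduces the depth. Section 4 contains the positive results. Section 5 gives counterexamples and the classification. Sections 6 and 7 treat vanishing and complementarity constraints.

## 2 Non-linear Programming and Disjunctive Systems

Let $g,h$ and $F:\mathbb R^n\to\mathbb R^l$ be $C^1$ maps that vanish at $x^*$; inactive inequalities are omitted. For a closed cone $E\subseteq\mathbb R^l$, consider the system

$$
g(x)\le0,\qquad h(x)=0,\qquad F(x)\in E. \tag{$S_E$}
$$

We call $g\le0$ and $h=0$ the side constraints. We write $\mathcal Z_E$ for the solution set and $\mathcal T_E$ for its tangent cone at $x^*$, and we put

$$
\begin{aligned}
\mathscr L&:=\{d\mid \nabla g(x^*)d\le0,\ \nabla h(x^*)d=0\},\qquad
\mathscr L_E:=\{d\in\mathscr L\mid\nabla F(x^*)d\in E\},\\
\rho_E(x)&:=\|g^+(x)\|+\|h(x)\|+\operatorname{dist}(F(x),E).
\end{aligned}
$$

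The inclusion $\mathcal T_E\subseteq\mathscr L_E$ always holds.

**Definition 2.1.** *The system $S_E$ satisfies*

- *(a) ACQ if $\mathcal T_E=\mathscr L_E$;*
- *(b) GCQ if the polar cones $\mathcal T_E^\circ$ and $\mathscr L_E^\circ$ are equal;*
- *(c) $\mathrm{EB}(\gamma)$, for $\gamma\in(0,1]$, if there is $\kappa>0$ with $\operatorname{dist}(x,\mathcal Z_E)\le\kappa\rho_E(x)^\gamma$ for all $x$ near $x^*$.*

When $E$ is a polyhedral convex cone, these are the usual notions for a non-linear program. The symbol $\lesssim$ denotes an inequality up to a constant that does not depend on the point considered near $x^*$.

Now let $x^*$ belong to the feasible set $\mathcal Z$ of (MPVC). Let $\mathcal I^{00}:=\{i\mid G_i(x^*)=H_i(x^*)=0\}$ and $s:=|\mathcal I^{00}|$. Near $x^*$, each pair with $i\notin\mathcal I^{00}$ is inactive or reduces to one of $H_i=0$, $H_i\ge0$, $G_i\le0$. We include these among the side constraints. Then (MPVC) has the form $S_{D_V}$, where $F=(G_i,H_i)_{i\in\mathcal I^{00}}$ and

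$$
D_V:=\{y\mid y_i^H\ge0,\ y_i^Gy_i^H\le0\ \ (i\in\mathcal I^{00})\}.
$$

MPVC-ACQ and MPVC-GCQ are ACQ and GCQ for this system. Near $x^*$, its residual is equivalent to the natural residual

$$
r_V(x):=\|g^+(x)\|+\|h(x)\|+\sum_{i=1}^q\max\{0,-H_i(x),\min\{G_i(x),H_i(x)\}\}.
$$

For a partition $\mathcal I^{00}=A\cup B$, the constraints of $MNLP_{A,B}(x^*)$ form the system $S_{C_A}$, where

$$
C_A:=\{y\mid y_i^G\le0\ (i\in A),\ \ y_i^H=0\ (i\in B)\}.
$$

Following [5, Definition 3.2], *MPVC-wGCQ* means that every $S_{C_A}$ satisfies GCQ.

## 3 Test Families and their Depth

From now on, $D\subseteq\mathbb R^l$ is a non-empty finite union of polyhedral convex cones. A *test family* is a non-empty finite family $\mathcal C$ of polyhedral convex cones in $\mathbb R^l$. Its members need not lie in $D$.

A property is *inherited* if, for all dimensions and all $C^2$ data $(g,h,F)$, it holds for $S_D$ whenever it holds for every $S_C$ with $C\in\mathcal C$. Similarly, let $\Theta(\gamma)$ be the supremum of those $\gamma'\in(0,1]$ for which, for all such data,

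$$
\mathrm{EB}(\gamma)\text{ for every }S_C\quad\Longrightarrow\quad\mathrm{EB}(\gamma')\text{ for }S_D .
$$

We set $\Theta(\gamma)=0$ if there is no such $\gamma'$.

**Definition 3.1.**

- *(a) A cone $C$ **fits** at $y\in C$ if $C\cap V\subseteq D$ for some neighborhood $V$ of $y$. The family $\mathcal C$ is a **local cover** if some member fits at each $y\in D$.*
- *(b) An **escape chain** of length $k$ is a sequence of convex sets $\{y\}=K_0\subseteq\dots\subseteq K_k$ with $y\in D$ such that, for all $i<k$ and $C\in\mathcal C$,*
$$K_i\cap C\ne\emptyset\quad\Longrightarrow\quad K_{i+1}\cap(C\setminus D)\neq\emptyset .$$
*The **depth** $\nu=\nu(D,\mathcal C)$ is the supremum of these lengths.*
- *(c) A **trap** is a convex set $K$ that meets $D$, and that meets $C\setminus D$ for every $C\in\mathcal C$ that it meets.*

**Lemma 3.1.** *The depth is finite if and only if there is no trap. In that case, for every convex set $K$ meeting $D$, some $C\in\mathcal C$ meets $K$ and fits at every point of $K\cap C$. In particular, $\mathcal C$ is a local cover.*

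*Proof.* A trap $K$ gives arbitrarily long chains $\{y\},K,K,\dots$. Conversely, a chain of length $|\mathcal C|+1$ has two consecutive sets $K_i,K_{i+1}$ that meet the same members of $\mathcal C$. Then $K_{i+1}$ is a trap.

Suppose that the second assertion fails for $K$. For each $C$ meeting $K$, choose $y_C\in K\cap\operatorname{cl}(C\setminus D)$. Let $P\subseteq K$ be the convex hull of these points and of one point of $K\cap D$. As $P$ is compact, its $\eta$-neighborhood meets the same members as $P$ for small $\eta>0$. For each such member $C$, this neighborhood contains a ball around $y_C$, hence a point of $C\setminus D$. So it is a trap, a contradiction.

The last assertion is the case $K=\{y\}$. $\square$

Let $\pi_1,\dots,\pi_M$ be the linear forms that define the pieces of $D$ and the members of $\mathcal C$. A *cell* is a non-empty set on which the sign vector $(\operatorname{sign}\pi_i)_i$ takes a prescribed value. The set $D$ and all members of $\mathcal C$ are unions of cells. We will use the following elementary fact:

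$$
\operatorname{sign}\pi_i(y)\in\{0,\operatorname{sign}\pi_i(w)\}\ \ \forall i
\quad\Longrightarrow\quad (y,w]\text{ lies in the cell of }w. \tag{1}
$$

## 4 Properties Inherited from a Test Family

### 4.1 The Abadie and Guignard Conditions

**Theorem 4.1.** *Let the data be $C^1$.*

- *(a) If $\mathcal C$ is a local cover and every $S_C$ satisfies ACQ, then $S_D$ satisfies ACQ.*
- *(b) If $\nu<\infty$ and every $S_C$ satisfies GCQ, then $S_D$ satisfies GCQ.*

*Proof.* We first observe that

$$
d\in\mathcal T_C\ \text{ and }\ C\text{ fits at }\nabla F(x^*)d\quad\Longrightarrow\quad d\in\mathcal T_D. \tag{2}
$$

Indeed, take $x^k\in\mathcal Z_C$ and $t_k\downarrow0$ with $(x^k-x^*)/t_k\to d$. The points $F(x^k)/t_k\in C$ converge to $\nabla F(x^*)d$, so they eventually lie in $D$. Since $D$ is a cone, $x^k\in\mathcal Z_D$ for large $k$.

(a) Given $d\in\mathscr L_D$, choose $C$ that fits at $\nabla F(x^*)d$. Then $d\in\mathscr L_C=\mathcal T_C$, and (2) applies.

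(b) Suppose that $v\in\mathcal T_D^\circ\setminus\mathscr L_D^\circ$. Then the convex set

$$
K:=\{\nabla F(x^*)d\mid d\in\mathscr L,\ v^Td>0\}
$$

meets $D$. Take $C$ as in Lemma 3.1. Since $C$ meets $K$, we have $v\notin\mathscr L_C^\circ=\mathcal T_C^\circ$. Hence some $d\in\mathcal T_C$ satisfies $v^Td>0$. The point $\nabla F(x^*)d$ lies in $K\cap C$, so $C$ fits there. By (2), $d\in\mathcal T_D$, which contradicts $v\in\mathcal T_D^\circ$. $\square$

### 4.2 Hölder Error Bounds

The next proof repeatedly projects onto the sets $\mathcal Z_C$ and takes convex combinations. A convex combination violates the side constraints only to second order, which is the source of the threshold $1/2$.

**Theorem 4.2.** *Let the data be $C^2$ and let $\nu<\infty$. If every $S_C$ satisfies $\mathrm{EB}(\gamma)$, then $S_D$ satisfies $\mathrm{EB}(\gamma\min\{1,2\gamma\}^\nu)$.*

*Proof.* Put $\beta:=\min\{1,2\gamma\}$. Let $x$ be close to $x^*$ with $r:=\rho_D(x)\in(0,1)$, and let $y$ be a projection of $F(x)$ onto $D$. Set $r_k:=r^{\beta^k}$, a non-decreasing sequence.

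We build finite sets $\emptyset=P_0\subseteq P_1\subseteq\cdots$ and put $K_k:=\operatorname{conv}(\{y\}\cup F(P_k))$. Each $z\in P_k$ will satisfy the side constraints and $\|z-x\|\lesssim r_{k-1}^\gamma$.

Suppose that $P_k$ is given, and let $C\in\mathcal C$ meet $K_k$ at a point

$$
w=\mu_0y+\sum_{z\in P_k}\mu_zF(z),
$$

written as a convex combination. Put $\xi:=\mu_0x+\sum_z\mu_zz$. If $k=0$, then $\xi=x$ and $\rho_C(\xi)\le r_0$. If $k\ge1$, a Taylor expansion of $\Phi:=(g,h,F)$ at $\xi$ gives

$$
\Big\|\Phi(\xi)-\mu_0\Phi(x)-\sum_z\mu_z\Phi(z)\Big\|\lesssim r_{k-1}^{2\gamma}\le r_k ,
$$

because the first-order terms cancel. Therefore

$$
\rho_C(\xi)\le\|g^+(\xi)\|+\|h(\xi)\|+\|F(\xi)-w\|\lesssim r+r_k\lesssim r_k .
$$

In both cases, $\mathrm{EB}(\gamma)$ provides $z_C\in\mathcal Z_C$ with $\|z_C-\xi\|\lesssim r_k^\gamma$. It follows that $\|z_C-x\|\lesssim r_k^\gamma$.

If $F(z_C)\in D$ for one of the cones $C$ meeting $K_k$, we stop. Otherwise, we add all the points $z_C$ to $P_k$ to obtain $P_{k+1}$. Then $K_{k+1}$ meets $C\setminus D$ for each such $C$.

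The construction stops at some $k\le\nu$, since otherwise $K_0,\dots,K_{\nu+1}$ would be an escape chain. As the number of rounds is bounded, the constants are uniform, and all points stay near $x^*$. At termination $z_C\in\mathcal Z_D$, so

$$
\operatorname{dist}(x,\mathcal Z_D)\lesssim r_\nu^\gamma=r^{\gamma\beta^\nu}.\qquad\square
$$

Without finite depth, a local cover still preserves some exponent.

**Proposition 4.1.** *Let the data be $C^1$ and let $\mathcal C$ be a local cover. If every $S_C$ satisfies $\mathrm{EB}(\gamma)$, then $S_D$ satisfies $\mathrm{EB}(\gamma^{M+1})$.*

*Proof.* Take $x,r,y$ as above. For a large constant $\Lambda\ge2$, set $\tau_0:=r$ and $\tau_{k+1}:=\Lambda\tau_k^\gamma$. If $x$ is close enough to $x^*$, then $\tau_0<\dots<\tau_{M+1}<1$. For some $k\le M$, the interval $(\tau_k,\tau_{k+1}]$ contains none of the numbers $|\pi_i(y)|$.

Let $J:=\{i\mid|\pi_i(y)|\le\tau_k\}$, and let $y'$ be the projection of $y$ onto $\bigcap_{i\in J}\ker\pi_i$. Then $\|y'-y\|\lesssim\tau_k$. For large $\Lambda$, the forms $\pi_i$ with $i\notin J$ have the same signs at $y'$ as at $y$. By (1) and closedness of $D$, we get $y'\in D$.

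Choose $C$ that fits at $y'$. Since $\rho_C(x)\lesssim\tau_k$, there is $z\in\mathcal Z_C$ with $\|z-x\|\lesssim\tau_k^\gamma$. Thus $\|F(z)-y\|\lesssim\tau_k^\gamma$, with a constant independent of $\Lambda$. For large $\Lambda$, the forms with $i\notin J$ therefore have the same signs at $F(z)$ as at $y$.

By (1), the segment $(y',F(z)]$ lies in a single cell. It also lies in $C$, so its points near $y'$ belong to $D$. Hence $F(z)\in D$, and $\operatorname{dist}(x,\mathcal Z_D)\lesssim\tau_M^\gamma\lesssim r^{\gamma^{M+1}}$. $\square$

## 5 Sharpness and Classification

In this section $x^*=0$, and $\theta=\theta(t):=e^{-1/t^2}$ with $\theta(0):=0$. Every positive power of $\theta$ is $C^\infty$, and $\theta^0:=1$. We write $\mathbf 1_j$ for the $j$-th unit vector.

We begin by noting that

$$
\Theta(\gamma)\le\gamma\qquad\text{for all }\gamma\in(0,1]. \tag{3}
$$

To see this, take $F\equiv0$ and the constraints $u+\theta^\gamma\ge0$, $\theta^{1-\gamma}u\ge0$ in the variables $(t,u)\in\mathbb R^2$. All systems $S_E$ coincide and have solution set $\{u\ge0\}$. For small $u<0$, the residual is at least $(|u|/2)^{1/\gamma}$: use the first constraint if $|u|\ge2\theta^\gamma$, and the second otherwise. So $\mathrm{EB}(\gamma)$ holds. At $u=-\theta^\gamma$ the residual equals $\theta$, which excludes any larger exponent.

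### 5.1 From Escape Chains to Constraint Systems

**Lemma 5.1.** *Let $\gamma\le1/2$. Let $e_0\in D$, $e_1,\dots,e_{N-1}\notin D$ and $e_N=0$. Let $b_1,\dots,b_N\in[\gamma,1]$, and put $c_0:=1$ and $c_j:=2\gamma b_j$ for $j\ge1$. Assume the following.*

*(P) Whenever $J\subseteq\{0,\dots,N\}$ and $C\in\mathcal C$ meets $\operatorname{conv}\{e_j\mid j\in J\}$, there are $i\ge1$ and $j\in J$ with $e_i\in C$ and $b_i\ge c_j$.*

*Then $\Theta(\gamma)\le\gamma b_N$.*

*Proof.* The variables are $x=(t,u)\in\mathbb R\times\mathbb R^N$. Put $\sigma_j:=\theta^{b_j}$. For $t\ne0$, define $\lambda_j:=u_j/\sigma_j$ for $j\ge1$, and $\lambda_0:=1-\sum_{j\ge1}\lambda_j$. We take the side constraints

$$
\theta\lambda_j\ge0\ \ (0\le j\le N),\qquad u_j(u_j-\sigma_j)=0\ \ (1\le j\le N),\qquad\theta^{1/\gamma}\lambda_0=0,
$$

and $F:=\theta\sum_{j=0}^N\lambda_je_j$. Since $b_j\le1$, all these functions extend to $C^\infty$ functions that vanish at the origin. The solutions of the side constraints are the points $x^j(t):=(t,\sigma_j\mathbf 1_j)$ with $j\ge1$, and $F(x^j(t))=\theta e_j$.

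Hence $\mathcal Z_D=\{x^N(t)\mid t\in\mathbb R\}$. The locally Lipschitz function $u_N-\sigma_N(t)$ vanishes on this set, so $\operatorname{dist}((t,0),\mathcal Z_D)\gtrsim\theta^{b_N}$. On the other hand, $\rho_D(t,0)=\theta^{1/\gamma}$. Thus $S_D$ has no error bound of exponent larger than $\gamma b_N$.

It remains to prove $\mathrm{EB}(\gamma)$ for each $S_C$. Fix $\eta\in(0,1/(4N+4))$ so small that the following holds for all $C\in\mathcal C$. If $\sum_j\lambda_j=1$, $\min_j\lambda_j\ge-\eta^2$ and $\operatorname{dist}(\sum_j\lambda_je_j,C)\le\eta^2$, then

$$
C\text{ meets }\operatorname{conv}\{e_j\mid j\in J\},\qquad J:=\{j\mid\lambda_j>\eta\}. \tag{4}
$$

Such an $\eta$ exists because $\sum_j\lambda_je_j$ is within $O(\eta)$ of this polytope, and there are only finitely many pairs $(J,C)$.

Let $\rho:=\rho_C(x)\in(0,1]$. Each $u_j$ is within $\sqrt\rho$ of $\{0,\sigma_j\}$, and $\sqrt\rho\le\rho^\gamma$.

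If $\rho>\eta^2\theta$, then $\sigma_j\le\theta^\gamma\lesssim\rho^\gamma$ for all $j$. So $x$ is within $O(\rho^\gamma)$ of $x^N(t)\in\mathcal Z_C$.

If $\rho\le\eta^2\theta$, then $t\neq0$ and (4) applies. There are two cases.

*Case 1: $J=\{j\}$ with $j\ge1$.* Then $e_j\in C$ and $\lambda_j\ge1/2$, while all other weights are below $1/2$. Hence $x$ is within $O(\sqrt\rho)$ of $x^j(t)\in\mathcal Z_C$.

*Case 2: $J=\{0\}$ or $|J|\ge2$.* For each $j\ge1$, some other weight exceeds $\eta$. Therefore

$$
-\eta^2\le\lambda_j\le1-\eta+N\eta^2\le1-\eta/2 .
$$

It follows that $|u_j-\sigma_j|\ge\eta|u_j|/2$, and so $\|u\|\lesssim\sqrt\rho$.

For $j\in J$ with $j\ge1$, we obtain $\sigma_j<u_j/\eta\lesssim\sqrt\rho$. If $0\in J$, the last side constraint gives $\eta\theta^{1/\gamma}\le\rho$. Thus $\theta^{c_j}\lesssim\rho^\gamma$ for every $j\in J$. By (P), some $e_i\in C$ with $i\ge1$ has $\sigma_i\lesssim\rho^\gamma$. Then $x^i(t)\in\mathcal Z_C$ and $\|x-x^i(t)\|\le\|u\|+\sigma_i\lesssim\rho^\gamma$. $\square$

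**Proposition 5.1.** *Let $\gamma\le1/2$. If $\nu<\infty$, then $\Theta(\gamma)\le\gamma\max\{(2\gamma)^\nu,\gamma\}$. If $\nu=\infty$, then $\Theta(\gamma)\le\gamma^2$.*

*Proof.* The case $\nu=0$ is (3). Let $1\le\nu<\infty$, and take an escape chain $K_0,\dots,K_\nu$. We assign levels to points as follows.

- The point $e_0$ of $K_0$ has level $0$.
- For each $k<\nu$ and each $C$ meeting $K_k$, we select a point of $K_{k+1}\cap(C\setminus D)$ and give it level $k+1$.
- The point $e_N=0$ has level $\nu+1$.

Put $\omega:=\max\{2\gamma,\gamma^{1/\nu}\}\le1$. For a point $e_j$ of level $k\ge1$, set $b_j:=\omega^{k-1}\in[\gamma,1]$. Then $c_j\le\omega^k$ for every point of level $k\ge0$.

To check (P), let $j\in J$ have the largest level $k$. If $k<\nu$, then $\operatorname{conv}\{e_i\mid i\in J\}\subseteq K_k$. So $C$ meets $K_k$ and contains a point $e_i$ of level $k+1$, for which $b_i=\omega^k\ge c_j$. If $k\ge\nu$, take $i=N$, since $b_N=\omega^\nu\ge c_j$. Lemma 5.1 gives the first bound.

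If $\nu=\infty$, let $K$ be a trap and choose $e_0\in K\cap D$. For each $C$ meeting $K$, select a point $e_j\in K\cap(C\setminus D)$ and set $b_j:=1$. Add $e_N=0$ with $b_N:=\gamma$. If $N\in J$, then (P) holds with $i=j=N$. Otherwise $C$ meets $K$, and its selected point has $b_i=1\ge c_j$ for all $j$. Lemma 5.1 gives the second bound. $\square$

### 5.2 Families that are not Local Covers

**Proposition 5.2.** *If $\mathcal C$ is not a local cover, there are $C^\infty$ data for which every $S_C$ satisfies ACQ and $\mathrm{EB}(1/2)$, while $S_D$ satisfies neither GCQ nor any Hölder error bound.*

*Proof.* Let $y\in D$ be a point at which no member fits, and let $C_1,\dots,C_N$ be the members containing $y$ (possibly $N=0$). For each $j$, the point $y$ lies in the closure of a cell contained in $C_j\setminus D$. By (1), there is $p_j$ with $y+\tau p_j\in C_j\setminus D$ for $0<\tau\le1$. Consider

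$$
t\ge0,\quad u\ge0,\quad\sum_ju_j=\theta(t),\quad u_iu_j=0\ \ (i\ne j),\qquad F:=ty+\sum_ju_jp_j. \tag{5}
$$

Apart from the origin, the solutions of the side constraints are the points $x^j(t):=(t,\theta\mathbf 1_j)$ with $t>0$. For small $t>0$, we have $F(x^j(t))\in C_j\setminus D$. So the origin is isolated in $\mathcal Z_D$.

However, $\mathscr L_D=\mathscr L=\mathbb R_+\times\{0\}$, and $\rho_D(t,0)=\theta(t)$ for $t>0$. Hence GCQ and all Hölder bounds fail for $S_D$. Both $\mathcal T_C$ and $\mathscr L_C$ equal $\mathscr L$ if $y\in C$, and both equal $\{0\}$ otherwise. So each $S_C$ satisfies ACQ.

To prove $\mathrm{EB}(1/2)$, let $\rho:=\rho_C(x)$. After moving $x$ by $O(\rho)$, we may assume that $t\ge0$ and $u\ge0$. Then $\|u\|\lesssim\theta+\rho$.

If $y\notin C$, then $t\operatorname{dist}(y,C)\lesssim\rho+\theta(t)$. Since $\theta(t)=o(t)$, this gives $\|x\|\lesssim\rho$.

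Suppose that $C=C_i$. All coordinates of $u$ except a largest one, $u_j$, are $O(\sqrt\rho)$. So $\|x-x^j(t)\|\lesssim\sqrt\rho$. Let $T:=C+\mathbb Ry$ be the tangent cone to $C$ at $y$. If $p_j\in T$, then $x^j(t)\in\mathcal Z_C$ for small $t$, because $C$ is polyhedral. If $p_j\notin T$, then

$$
\theta\operatorname{dist}(p_j,T)=\operatorname{dist}(F(x^j(t)),T)\le\operatorname{dist}(F(x^j(t)),C)\lesssim\sqrt\rho .
$$

In this case $x$ is within $O(\sqrt\rho)$ of $x^i(t)\in\mathcal Z_C$. $\square$

### 5.3 The Classification

Lemma 3.1, Section 4, inequality (3) and Propositions 5.1 and 5.2 together give the following.

**Theorem 5.1.** *Exactly one of the following cases occurs.*

- *(a) The depth $\nu$ is finite. Then ACQ and GCQ are inherited. With $\beta=\min\{1,2\gamma\}$,*
$$\gamma\beta^\nu\le\Theta(\gamma)\le\gamma\max\{\beta^\nu,\gamma\}\qquad(0<\gamma\le1).$$
*In particular, $\Theta(\gamma)=\gamma\beta^\nu$ whenever $\beta^\nu\ge\gamma$.*
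- *(b) The depth is infinite and $\mathcal C$ is a local cover. Then ACQ is inherited, and $0<\Theta(\gamma)\le\gamma^2$ for $\gamma\le1/2$.*
- *(c) The family $\mathcal C$ is not a local cover. Then neither ACQ nor GCQ is inherited, and $\Theta(\gamma)=0$ for $\gamma\le1/2$.*

*Consequently, $\mathrm{EB}(1/2)$ is inherited if and only if $\nu<\infty$, and ACQ is inherited if and only if $\mathcal C$ is a local cover.*

Cases (a) and (c) occur in the next two sections. Case (b) occurs as well.

**Example 1.** Let $D=\mathbb R^2_+$, and let $\mathcal C$ consist of $\{y_1\ge0\}$, $\{y_2\ge0\}$ and $\{0\}$. This is a local cover, and the segment from $(-1,2)$ to $(2,-1)$ is a trap.

## 6 Applications to MPVC

**Lemma 6.1.** *The family $\{C_A\mid A\subseteq\mathcal I^{00}\}$ has depth at most $s$ for $D_V$.*

*Proof.* The cones $C_A$ cover $D_V$, and $C_A\cap D_V=C_A\cap\{y^H\ge0\}$. For an escape chain $K_0,\dots,K_k$, put

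$$
m_i:=\min\{|A|\mid K_i\cap C_A\cap D_V\ne\emptyset\}\in\{0,\dots,s\}.
$$

Let $i<k$, and let $A$ attain $m_i$. The set $K_{i+1}\cap C_A$ contains a point of $D_V$ and a point outside $D_V$. On the segment joining them, the last point with $y^H\ge0$ has $y_j^H=0$ for some $j\in A$. This point belongs to $K_{i+1}\cap C_{A\setminus\{j\}}\cap D_V$. Hence $m_{i+1}<m_i$, and $k\le s$. $\square$

### 6.1 MPVC-wGCQ is Stronger than MPVC-GCQ

**Theorem 6.1.** *For $C^1$ data, MPVC-wGCQ implies MPVC-GCQ, and the converse is false. Moreover, ACQ for every $MNLP_{A,B}(x^*)$ implies MPVC-ACQ.*

*Proof.* The two implications follow from Lemmas 3.1 and 6.1 and Theorem 4.1.

For the converse, take $n=2$, $q=1$, $H=x_1^2$, $G=x_2^2$ and $x^*=0$. The feasible set is the union of the two axes, and $\mathscr L_{D_V}=\mathbb R^2$. The tangent and linearized cones both have polar $\{0\}$, so MPVC-GCQ holds. Each of the two programs $MNLP_{A,B}(0)$ has a line as its feasible set and $\mathbb R^2$ as its linearized cone. So GCQ fails for both. $\square$

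Under MPVC-wGCQ, a local minimum therefore satisfies $\nabla f(x^*)^Td\ge0$ for every $d$ in the MPVC-linearized cone.

The opposite implication is asserted in [5] after Lemma 3.1, and [5, Theorem 4.2] states that MPVC-wGCQ is the weakest constraint qualification. Since MPVC-GCQ ensures M-stationarity of local minima [6, 7], Theorem 6.1 shows that neither statement holds for the condition of [5, Definition 3.2]. The argument given there concerns a different condition, namely $\mathcal T_{D_V}^\circ\subseteq\bigcup_A\mathscr L_{C_A}^\circ$.

Theorem 6.1 cannot be obtained by passing through the branches. For $H=x_2$ and $G=x_2+x_1^2$, both programs $MNLP_{A,B}(0)$ satisfy LICQ. Yet the branch $\{H\ge0,\ G\le0\}=\{0\}$ violates GCQ.

### 6.2 The Optimal Hölder Exponent

For vanishing constraints, the exponent of Theorem 4.2 is exact over the whole range of $\gamma$.

**Theorem 6.2.** *Let the data be $C^2$ and let $\gamma\in(0,1]$. If every $MNLP_{A,B}(x^*)$ satisfies $\mathrm{EB}(\gamma)$, then there is $\kappa>0$ such that*

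$$
\operatorname{dist}(x,\mathcal Z)\le\kappa\,r_V(x)^{\gamma\min\{1,2\gamma\}^s}\qquad\text{for all }x\text{ near }x^* .
$$

*For every $s$ and $\gamma$, this exponent cannot be increased. In particular, the depth in Lemma 6.1 equals $s$.*

*Proof.* The estimate follows from Theorem 4.2 and Lemma 6.1. For $\gamma\ge1/2$ or $s=0$, optimality follows from (3).

Let $\gamma<1/2$ and $s\ge1$. Put $\alpha:=1/\gamma>2$ and $\psi(\tau):=(\tau^+)^\alpha$, which is a $C^2$ function. We adapt the classical chain of power constraints (compare [14]). In the variables $x_0,\dots,x_s,w_1,\dots,w_s$, consider at the origin

$$
\psi(x_0)\le0,\qquad\psi(x_k)\le x_{k-1}^2,\qquad H_k=x_{k-1},\qquad G_k=w_k\qquad(k=1,\dots,s).
$$

Feasibility for (MPVC) forces successively $x_0=\dots=x_{s-1}=0$, and then $x_s\le0$. Now take $w=0$, $x_s=\tau>0$ and $x_{k-1}=x_k^{\alpha/2}$. This point has distance at least $\tau$ from $\mathcal Z$, and its residual is $x_0^\alpha=\tau^{\alpha(\alpha/2)^s}$. So no exponent larger than $\gamma(2\gamma)^s$ is valid.

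It remains to prove $\mathrm{EB}(\gamma)$ for $MNLP_{A,B}(0)$. This program imposes $w_k\le0$ for $k\in A$, and $x_{k-1}=0$ for $k\in B$. Let $(x,w)$ have residual $\rho\le1$. The variable $w$ can be corrected at cost $O(\rho)$.

Put $B_0:=B\cup\{0\}$. For $k\in B_0$ we have $\psi(x_k)\le2\rho$, and so $x_k^+\lesssim\rho^\gamma$. Set $z_{s+1}:=0$ and define $z_s,\dots,z_0$ in this order.

- If $k+1\in B$, put $z_k:=0$.
- Otherwise, put $|z_k|:=\max\{|x_k|,\psi(z_{k+1})^{1/2}\}$. Give $z_k$ the negative sign if $k\in B_0$ or $x_k\le0$, and the positive sign if not.

Then $z_k\le0$ for all $k\in B_0$, and $z$ satisfies all constraints on the variable $x$.

The first rule moves $x_k$ by at most $\rho$. In the second rule, a change of sign costs $2x_k^+\lesssim\rho^\gamma$. Moreover, for $k<s$ we have $\psi(x_{k+1})^{1/2}\le|x_k|+\sqrt\rho$, and $\psi^{1/2}$ is locally Lipschitz. Hence the modulus increases by at most $\sqrt\rho+O(|z_{k+1}-x_{k+1}|)$. Downward induction gives $\|z-x\|\lesssim\rho^\gamma$.

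Finally, a depth smaller than $s$ would contradict this example by Theorem 4.2. $\square$

If $\alpha$ is an odd integer, $\psi(\tau)$ can be replaced by $\tau^\alpha$ without changing any residual. The loss then occurs for polynomial data.

By [2], the constant rank condition CRSC gives $\mathrm{EB}(1)$ for $C^2$ data. The case $\gamma=1$ thus yields the bound of [5, Theorem 4.4] with the residual $r_V$. The residual used there contains both $|H_i|$ and $G_i^+$ for $i\in\mathcal I^{00}$, so in general it does not vanish on $\mathcal Z$.

The case $\gamma=1/2$ gives a result that needs no constraint qualification.

**Corollary 6.1.** *Suppose that $G_1$ and $H_1$ are polynomials of degree at most two, and that all other constraint functions are affine. Then $\operatorname{dist}(x,\mathcal Z)\lesssim r_V(x)^{1/2}$ near every feasible point.*

*Proof.* Luo and Sturm [12] proved the following. If $\phi$ is quadratic, $P$ is a polytope and $S=\{x\in P\mid\phi(x)=0\}\ne\emptyset$, then $\operatorname{dist}(x,S)\le c|\phi(x)|^{1/2}$ on $P$ for some $c>0$.

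A slack variable extends this to one quadratic inequality. Hoffman's bound extends it locally to points that violate the affine constraints. Each $MNLP_{A,B}(x^*)$ has at most one non-affine constraint, so it satisfies $\mathrm{EB}(1/2)$. Theorem 6.2 concludes. $\square$

**Example 2.** Let $H=x_2-x_1^2$ and $G=x_2^2$. The branch $\{H\ge0,\ G\le0\}$ is the origin, and its residual at $(\tau,\tau^2)$ is $\tau^4$. A decomposition into branches gives at best the exponent $1/4$, while Corollary 6.1 gives $1/2$.

## 7 Comparison with Complementarity Constraints

For $s\ge1$ biactive complementarity constraints, $D$ is the $s$-th power of $\{y\in\mathbb R^2_+\mid y_1y_2=0\}$. The programs whose KKT conditions describe M-stationarity come from the family $\mathcal C_M$ of products of the cones

$$
\{y_1=0\},\qquad\{y_2=0\},\qquad\mathbb R^2_+ .
$$

These products are exactly the closed convex hulls of the tangent cones $T_D(y)$, $y\in D$.

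Above the threshold $1/2$, families of this kind always preserve the exponent. The proof ends with the standard slope argument for error bounds [3, 10].

**Proposition 7.1.** *Let $D$ be any finite union of polyhedral convex cones, and suppose that $\mathcal C$ contains $T_D(y)^{\circ\circ}$ for every $y\in D$. Then $\Theta(\gamma)=\gamma$ for $1/2<\gamma\le1$.*

*Proof.* Assume that every $S_C$ satisfies $\mathrm{EB}(\gamma)$. Let $\Phi:=(g,h,F)$, and let $\varphi(x)$ be the Euclidean distance from $\Phi(x)$ to $\mathbb R^p_-\times\{0\}\times D$, where $p$ is the number of inequalities. This function is equivalent to $\rho_D$.

Take $x$ near $x^*$ with $r:=\varphi(x)>0$. Let $w=(w^g,0,y)$ be a projection of $\Phi(x)$, and put $\zeta:=(\Phi(x)-w)/r$ and $C:=T_D(y)^{\circ\circ}$. Then

$$
y\in C,\qquad\zeta\in\mathbb R^p_+\times\mathbb R^m\times C^\circ,\qquad\zeta^Tw=0,
$$

where $m$ is the number of equations. Hence $\zeta^T\Phi(x)=r$, and $\zeta^T\Phi\le0$ on $\mathcal Z_C$.

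Since $\rho_C(x)\lesssim r$, there is $z\in\mathcal Z_C$ with $\|z-x\|\le\kappa r^\gamma$, for a uniform constant $\kappa$. A Taylor expansion gives

$$
r\le\zeta^T(\Phi(x)-\Phi(z))\le\kappa r^\gamma\|\nabla\Phi(x)^T\zeta\|+O(r^{2\gamma}).
$$

As $2\gamma>1$, we obtain $\|\nabla\Phi(x)^T\zeta\|\ge r^{1-\gamma}/(2\kappa)$ for $x$ close to $x^*$. The function $\|\Phi(\cdot)-w\|^\gamma$ majorizes $\varphi^\gamma$ and agrees with it at $x$. Its gradient at $x$ has norm at least $\gamma/(2\kappa)$.

Now let $x^0$ be close to $x^*$. Minimize $\varphi^\gamma+\frac{\gamma}{4\kappa}\|\cdot-x^0\|$ over a fixed small closed ball around $x^*$. A minimizer $x$ satisfies $\|x-x^0\|\le\frac{4\kappa}{\gamma}\varphi(x^0)^\gamma$, so it is interior. The gradient estimate then excludes $\varphi(x)>0$. Thus $S_D$ satisfies $\mathrm{EB}(\gamma)$, and (3) gives equality. $\square$

**Theorem 7.1.** *For $s\ge1$ biactive complementarity constraints and the family $\mathcal C_M$,*

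$$
\Theta(\gamma)=\begin{cases}\gamma,&1/2<\gamma\le1,\\0,&0<\gamma\le1/2.\end{cases}
$$

*Moreover, even for $C^\infty$ data, ACQ for all the programs $S_C$, $C\in\mathcal C_M$, does not ensure that a local minimum is M-stationary.*

*Proof.* No member of $\mathcal C_M$ is contained in $D$, so none fits at $y=0$. The formula follows from Propositions 5.2 and 7.1.

For the last claim, use system (5) with $y=0$ and $f=-t$. The origin is an isolated feasible point, hence a local minimum. The direction $d=(1,0)$ belongs to every $\mathscr L_C$ and satisfies $\nabla f(0)^Td<0$. So the origin is not a KKT point of any of the programs. $\square$

The complementarity analogue of MPVC-wGCQ, obtained by imposing GCQ on these programs, is therefore not a constraint qualification for M-stationarity.

## 8 Conclusion

The programs $MNLP_{A,B}(x^*)$ carry more information than M-stationarity. They certify MPVC-GCQ for $C^1$ data. For $C^2$ data, they transmit Hölder error bounds with the optimal exponent $\gamma\min\{1,2\gamma\}^s$. The reason is that their test family has finite depth, which is precisely the condition for square-root error bounds to be inherited. The corresponding family for complementarity constraints does not satisfy it.

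Two points remain open for general test families. In case (a) of Theorem 5.1, our bounds on $\Theta(\gamma)$ do not coincide when $(2\gamma)^\nu<\gamma$. In case (b), we have determined neither $\Theta$ nor which families transmit the Guignard condition.
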